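\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OhT}{\tilde{\Oh}}
\newcommand{\bool}{\{0,1\}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Testing Joint Distributions when Conditioning is Inexact:\\ A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subcube conditioning, introduced by Bhattacharyya and Chakraborty, lets one test uniformity, independence, identity and equivalence of distributions over $\bool^n$ with $\mathrm{poly}(n)$ samples. These results assume that the oracle conditions exactly. We determine what happens when the law of each answer is only within variation distance $\eta$ of the true conditional distribution.

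Fix a sufficiently small distance parameter $\epsilon$ and an error $\eta>0$ that is a sufficiently small fraction of $\epsilon$. As $n$ grows, the four problems fall into three classes. The sample complexity is $\exp(n^{\Theta(\eta^2/\epsilon^2)})$ for uniformity, $\exp(n^{\Theta(\eta/\epsilon)})$ for independence, and $\exp(\Theta_{\epsilon,\eta}(n))$ for identity to a worst-case known distribution and for equivalence. For uniformity we also locate the largest error that permits polynomially many samples: for fixed small $\epsilon$ it is $(\log n)^{-1/2+o(1)}$. All bounds concern the number of samples and not the running time.

The subexponential testers rest on a chain rule, valid when one of the two distributions is a product, that has a constant number of terms in place of $n$.
\end{abstract}

\section{Introduction}

\textsc{Property Testing of Distributions.} A distribution tester receives samples from an unknown distribution $\mu$ and must decide whether $\mu$ has a given property or is $\epsilon$-far, in variation distance, from having it~\cite{BFRSW}. With ordinary samples even uniformity costs the square root of the domain size~\cite{Pan08}. For a joint distribution over $\bool^n$ this is exponential in the dimension.

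\subsection*{Conditional Sampling}

Chakraborty, Fischer, Goldhirsh and Matsliah~\cite{CFGM} and Canonne, Ron and Servedio~\cite{CRS} allowed the tester to sample from $\mu$ conditioned on a set of its choice. For distributions over $\Sigma^n$, Bhattacharyya and Chakraborty~\cite{BC} restricted these sets to \emph{subcubes} $A_1\times\dots\times A_n$. Using a chain rule with one term for each coordinate, they solved four problems with polynomially many samples: uniformity, identity to a known distribution, identity between two unknown distributions (equivalence), and independence of the marginals. Later work reduced the polynomials considerably~\cite{CCKLW,BCSV,CM24,AFL}.

\subsubsection*{Testing Joint Distributions: Inexact Conditioning}

Three sources of subcube conditional samples are proposed in~\cite{BC}: databases, samplers of SAT solutions, and fault attacks on cryptographic devices. The last two cannot be expected to condition exactly. A heuristic sampler, restarted after some variables are fixed, need not reproduce the conditional law of its original output. Indeed, testers for such samplers have to assume a consistency property of this kind~\cite{CM19}. Similarly, an injected fault may disturb more than the bits at which it is aimed.

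A tester that makes $q$ queries automatically survives an error of order $1/q$ in each answer. This guarantee requires the oracle to become polynomially more accurate as the dimension grows. We ask whether conditioning still lifts the curse of dimensionality when the error is a small \emph{constant}.

\subsection{Our Results}

An oracle for $\mu$ is \emph{$\eta$-inexact} if its answer to each subcube $A$ of positive mass is drawn from a distribution within variation distance $\eta$ of $\mu$ conditioned on $A$. The answers to different subcubes need not be the conditionals of any one distribution. A tester must be correct for every $\eta$-inexact oracle.

In the next three statements the domain is $\bool^n$, the constants $0<\epsilon\le 1/3000$ and $0<\eta\le\epsilon/1200$ are fixed, and $n$ tends to infinity. Constants hidden by $\Theta$ are absolute unless a subscript says otherwise. We have not optimized them.

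\begin{theorem}[Informal; Theorems~\ref{thm:unif} and~\ref{thm:lb-unif}]\label{thm:i1}
The sample complexity of testing uniformity with an $\eta$-inexact oracle is $\exp\big(n^{\Theta(\eta^2/\epsilon^2)}\big)$.
\end{theorem}

\begin{theorem}[Informal; Theorems~\ref{thm:prod} and~\ref{thm:lb-prod}]\label{thm:i2}
The sample complexity of testing independence of the marginals with an $\eta$-inexact oracle is $\exp\big(n^{\Theta(\eta/\epsilon)}\big)$.
\end{theorem}

\begin{theorem}[Informal; Theorem~\ref{thm:lb-id}]\label{thm:i3}
With $\eta$-inexact oracles, the sample complexity of testing identity to a worst-case known distribution, and of testing equivalence, is $\exp(\Theta_{\epsilon,\eta}(n))$.
\end{theorem}

Thus any constant error, however small, restores the exponential cost of identity testing. Uniformity and independence remain subexponential, with different exponents, and neither remains polynomial. The upper bound of Theorem~\ref{thm:i1} extends to $\Sigma^n$ with no dependence on $\Sigma$. That of Theorem~\ref{thm:i2} extends with a factor polylogarithmic in $|\Sigma|$ inside the exponential. We also let $\eta$ decrease with $n$.

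\begin{theorem}[Informal; Theorems~\ref{thm:lb-unif} and~\ref{thm:poly}]\label{thm:i4}
Fix $0<\epsilon\le 1/11$. There are constants $c,C>0$, depending on $\epsilon$, such that uniformity over $\bool^n$ can be tested with $\OhT(n^{5/2})$ samples if $\eta\le c/(\sqrt{\log n}\,\log\log n)$, and needs superpolynomially many samples if $\eta\ge C\sqrt{\log\log n/\log n}$.
\end{theorem}

\subsubsection*{Comparison to Previous Results}

Table~\ref{tab} compares our bounds with those for an exact oracle. The closest earlier work is the uniformity tester of Canonne, Chen, Kamath, Levi and Waingarten~\cite{CCKLW}. It recurses on geometrically shrinking random sets of free coordinates and tests the mean vector of the restricted distribution. We take this recursion from them. Their statistic is fragile in our model, because an error of $\eta$ can move the mean vector by order $\eta\sqrt n$ in Euclidean norm. The testers of~\cite{BC,AFL} examine one conditional marginal at a time. For a product of coins with bias $\Theta(\epsilon/\sqrt n)$, an error of that order is enough to erase the discrepancy in the marginal being examined.

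\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Problem & Exact oracle & $\eta$-inexact oracle [this paper]\\
\hline\hline
Uniformity & $\tilde\Theta(\sqrt n)$ \cite{CCKLW} & $\exp\big(n^{\Theta(\eta^2/\epsilon^2)}\big)$\\
Independence of marginals & $\OhT(n)$ \cite{AFL} & $\exp\big(n^{\Theta(\eta/\epsilon)}\big)$\\
Identity to a known distribution & $\OhT(n)$ \cite{AFL} & $\exp(\Theta_{\epsilon,\eta}(n))$\\
Equivalence & $\OhT(n)$ \cite{AFL} & $\exp(\Theta_{\epsilon,\eta}(n))$\\
\hline
\end{tabular}
\caption{Sample complexity over $\bool^n$ for fixed $0<\epsilon\le1/3000$ and $0<\eta\le\epsilon/1200$.}\label{tab}
\end{table}

Our problem differs from tolerant testing, where the input is perturbed but the oracle is exact for the perturbed input. That problem has polynomial complexity~\cite{KMP}. It also differs from approximate \emph{counting}, where constant-factor errors can be corrected at polynomial cost~\cite{SJ,GMR}. Theorem~\ref{thm:i3} rules out a black-box correction of this kind for conditional sampling. We are not aware of earlier subexponential testers, or superpolynomial lower bounds, for subcube conditioning with constant error.

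\subsubsection*{Overview of Our Technique}

The oracle can hide about $\eta$ in each term of a chain rule, so we need a chain rule with few terms. Let $\nu$ be a product distribution. We reveal the coordinates in random order and in $J$ blocks, where each block but the last leaves about a $1/D$ fraction of the remaining coordinates free. Here $D\approx n^{1/(J-1)}$. The blocks are far too large to be tested by brute force. However, omitting a random $1/D$ fraction of the coordinates damps the high-degree part of the density $\mu/\nu$. The discrepancy in a block should therefore be visible to the sign of a polynomial of degree roughly $\mathrm{poly}(D)$. Such a test is an event, so the oracle can shift its probability by at most $\eta$.

This argument needs the density to be not too large, and it fails, for instance, for a random code. The main step of our proof obtains the required bound by induction on the time scale. If the density grows slowly over short intervals, then blocks of a somewhat longer interval are visible to low-degree tests. If those tests pass, then the density grows slowly over the longer interval too, \emph{with the same bound}. The $J$ terms add up to $\Oh(\eta J)$. When $\nu$ is uniform on $\bool^n$, a stopping argument of John--Nirenberg type~\cite{Garsia} improves this to $\Oh(\eta\sqrt J)$.

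Each lower bound spreads the distance over $J$ levels of random perturbations, in the spirit of~\cite{Pan08}. In a queried subcube, all but about one level are either constant or spread over too many points to be noticed. The oracle spends its error on erasing what is left. For product distributions consecutive levels must have polynomially different scales. For a general known distribution, a hierarchy of error-correcting codes lets every level have linear size.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:chain} proves the chain rule. Sections~\ref{sec:unif} and~\ref{sec:prod} give the testers for uniformity and independence. Section~\ref{sec:lb} contains the three lower bounds. The polynomial tester is in Appendix~\ref{app}.

\section{Notations and Preliminaries}\label{sec:prelim}

Alphabets are finite, $n\ge2$, and $\log$ has base two. We write $\U$ for the uniform distribution on the set at hand and $\mu|A$ for $\mu$ conditioned on $A$. A \emph{pinning} $w$ assigns values to a set of $|w|$ coordinates, and the other coordinates are \emph{free}. We identify $w$ with its subcube and view $\mu|w$ as a distribution on the free coordinates.

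\medskip\noindent\textsc{Total Variation Distance.} Let $d(\mu,\nu)=\frac12\sum_x|\mu(x)-\nu(x)|$. We say that $\mu$ is $\epsilon$-far from $\nu$ if $d(\mu,\nu)\ge\epsilon$. If $g,h\ge0$ have positive norms in $L^1(\nu)$, the triangle inequality gives
\begin{equation}\label{eq:norm}
d\Big(\frac{g\nu}{\|g\|_1},\frac{h\nu}{\|h\|_1}\Big)\le\frac{\|g-h\|_1}{\|h\|_1}.
\end{equation}

\noindent\textsc{Threshold Distance.} A real function on a product set has \emph{degree at most $r$} if it is a sum of functions that each depend on at most $r$ coordinates. For such a function $p$, we call $\{x:p(x)>0\}$ a \emph{degree-$r$ threshold set}. Let
\[
\Delta_r(\mu,\nu)=\max\{|\mu(H)-\nu(H)|:H\text{ is a degree-$r$ threshold set}\}.
\]
This satisfies the triangle inequality and is at most $d(\mu,\nu)$. If $\mu$ and $\nu$ are both product distributions, then $\Delta_1(\mu,\nu)=d(\mu,\nu)$. To see this, take $p=\log(\mu/\nu)$ when both have full support, and use continuity otherwise.

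The functions of degree at most $r$ on $\Sigma^n$ form a space of dimension at most $(n|\Sigma|+1)^r$, and this bounds the VC dimension of the threshold sets. Uniform convergence (see~\cite{DL}) gives the following.

\begin{fact}\label{fact:vc}
The empirical distribution $\hat\mu$ of $\Oh\big(((n|\Sigma|+1)^r+\log(1/\delta))/\eta^2\big)$ independent samples from a distribution $\mu$ over $\Sigma^n$ satisfies $\Delta_r(\hat\mu,\mu)\le\eta$ with probability at least $1-\delta$.
\end{fact}

\noindent\textsc{Orthogonal Decomposition.} Under a product distribution, every function can be written as $g=\sum_{S\subseteq[n]}g_S$, where the $g_S$ are orthogonal, $g_S$ depends only on $x_S$, and $\Exp[g\mid x_A]=\sum_{S\subseteq A}g_S$ for every $A\subseteq[n]$ \cite[Section~8.3]{OD}.

\subsubsection*{The Inexact SubCube Condition Model}

\begin{definition}
An \emph{$\eta$-inexact oracle} for $\mu$ assigns to every nonempty subcube $A=A_1\times\dots\times A_n$ a distribution $\tilde\mu_A$ on $A$, such that $d(\tilde\mu_A,\mu|A)\le\eta$ whenever $\mu(A)>0$. The query $A$ returns an independent sample from $\tilde\mu_A$.

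An \emph{$(\epsilon,\eta)$-tester} for a property is a randomized, possibly adaptive algorithm with the following guarantee for every $\mu$ and every $\eta$-inexact oracle for $\mu$. It accepts with probability at least $2/3$ if $\mu$ has the property. It rejects with probability at least $2/3$ if $\mu$ is $\epsilon$-far from every distribution that has the property. An equivalence tester has one such oracle for each of $\mu$ and $\mu'$, and distinguishes $\mu=\mu'$ from $d(\mu,\mu')\ge\epsilon$.
\end{definition}

Our testers allow arbitrary answers on subcubes of mass zero. Our lower bounds hold also when these answers are uniform, as in~\cite{BC}.

\section{A Short Chain Rule}\label{sec:chain}

A point $x$ and an ordering of the coordinates define a \emph{path} $w_0,w_1,\dots,w_n$, where $w_k$ pins the first $k$ coordinates of the ordering to their values in $x$. In a \emph{$\nu$-path}, $x\sim\nu$ and the ordering is uniformly random and independent of $x$.

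\begin{theorem}[Short Chain Rule]\label{thm:chain}
There is an absolute constant $c_0$ for which the following holds. Let $\nu$ be a product distribution over $\Sigma_1\times\dots\times\Sigma_n$ whose marginals give each symbol probability at least $1/B$, and let $\mu$ be any distribution over this set. Let $D,J\ge2$ be integers with $D^{J-1}\ge n$, let $0<\gamma\le1/8$, and put
\begin{equation}\label{eq:r}
r=\big\lceil c_0D^2J^2\log^2(BDJ/\gamma)\big\rceil .
\end{equation}
Call a pinning $w$ a \emph{witness} if $\mu(w)>0$ and $\Delta_r(\mu|w,\nu|w)>\gamma$. Suppose that a $\nu$-path contains a witness with probability at most $e^{-r}$. Then
\begin{enumerate}
\item[(a)] $d(\mu,\nu)\le9\gamma J$;
\item[(b)] if $\nu$ is uniform over $\bool^n$, then $d(\mu,\nu)\le50\gamma\sqrt J$.
\end{enumerate}
\end{theorem}

We first set up notation for the proof. The $\mu$-path and the $\nu$-path are Markov chains on pinnings. For a pinning $w$ with $|w|=a$ and $\mu(w)>0$, let $P_w$ and $Q_w$ be their respective laws when started from $w$ at time $a$. Put $L_k=\mu(w_k)/\nu(w_k)$. This is a martingale under $Q_w$, and $L_{k+1}\le BL_k$. If $\sigma\le n$ is a stopping time and the event $E$ is determined by time $\sigma$, then
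\begin{equation}\label{eq:change}
P_w(E)=\Exp_{Q_w}[\one_E\,L_\sigma/L_a].
\end{equation}
For $k\ge a$ define
\[
\Lambda(w,k)=\Exp_{Q_w}(L_k/L_a-1)_+=\tfrac12\Exp_{Q_w}|L_k/L_a-1| .
\]
This is the average variation distance between the marginals of $\mu|w$ and $\nu|w$ on $k-a$ random free coordinates. Every event $E$ determined by time $k$ satisfies $P_w(E)-Q_w(E)\le\Lambda(w,k)$.

For $a\le k\le b\le n$, call the pair $(a,k)$ \emph{$b$-admissible} if $k\le a+1$ or $k-a\le(1-1/D)(b-a)$. We cut an interval $[a,b]$ into \emph{windows} as follows. The first window starts at $a$. A window that starts at $u$ ends at $b-\lceil(b-u)/D\rceil$ if $b-u\ge2$, and at $b$ if $b-u=1$. The next window starts where this one ends. Since $b-a\le D^{J-1}$, there are at most $J$ windows. If $u$ is any time in a window that ends at $k$, then $(u,k)$ is $b$-admissible.

\begin{lemma}\label{lem:visible}
Let $\mu(w)>0$ and $|w|=a$, and let $(a,k)$ be $b$-admissible. For every $M\ge1$,
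\[
\Lambda(w,k)\le\Delta_r(\mu|w,\nu|w)+P_w[L_b>ML_a]+\sqrt{Me^{-r/D}} .
\]
\end{lemma}

\begin{proof}
An event that depends on one coordinate is a degree-$1$ threshold set, which settles the case $k\le a+1$. Otherwise let $T$ be the set of coordinates pinned at times $a+1,\dots,b$, and let $A\subseteq T$ consist of those pinned by time $k$. Condition on $T$. Then $A$ is a uniformly random subset of its size, so for all $S\subseteq T$,
\[
\Pr[S\subseteq A]\le(|A|/|T|)^{|S|}\le e^{-|S|/D}.
\]

Let $f$ be the density of the marginal of $\mu|w$ on $T$ with respect to that of $\nu$. Norms and conditional expectations below are under $\nu$. The function $g=\min(f,M)$ satisfies $\|g\|_2^2\le M$ and $\|f-g\|_1\le\Exp[f\one_{f>M}]$. Define
\[
f_A=\Exp[f\mid x_A],\qquad p_A=\sum_{S\subseteq A,\ |S|\le r}g_S .
\]
By orthogonality, $\Exp_A\|\Exp[g\mid x_A]-p_A\|_2^2=\sum_{|S|>r}\Pr[S\subseteq A]\,\|g_S\|_2^2\le Me^{-r/D}$. Hence
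\[
\Exp_A\|f_A-p_A\|_1\le\Exp[f\one_{f>M}]+\sqrt{Me^{-r/D}} .
\]
Pointwise we have $(f_A-1)_+\le(f_A-1)\one_{p_A>1}+|f_A-p_A|$. The first term on the right has expectation at most $\Delta_r(\mu|w,\nu|w)$, because $\{p_A>1\}$ is a degree-$r$ threshold set. Now average over $A$ and $T$. The average of $\Exp[f\one_{f>M}]$ over $T$ is $P_w[L_b>ML_a]$.
\end{proof}

The next lemma controls the middle term. Set
\[
\theta=\frac{\gamma}{2D+2},\qquad t=\lceil\log(J/\theta)\rceil,\qquad K=(2B)^{tJ},\qquad\rho=\frac{\theta}{K^D}.
\]
Since $\log K=\Oh(J\log^2(BDJ/\gamma))$, a large enough $c_0$ in~\eqref{eq:r} ensures that
\begin{equation}\label{eq:params}
K^De^{-r/D}\le\theta^2\qquad\text{and}\qquad e^{-r}\le\rho^{2J}.
\end{equation}
Let $\phi(w)$ be the probability that the $\nu$-path started from $w$ meets a witness, possibly $w$ itself. Along a $\nu$-path, $\phi(w_k)$ is a nonnegative supermartingale. Call $w$ \emph{$s$-clean} if $\mu(w)>0$ and $\phi(w)\le\rho^s$. For $s\ge1$, an $s$-clean pinning is not a witness. If $w$ is $(s+1)$-clean and $|w|=a$, then
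\begin{equation}\label{eq:dirty}
P_w\big[\exists k:\ w_k\text{ is not $s$-clean and }L_k\le K^DL_a\big]\le\theta .
\end{equation}
Indeed, under $P_w$ all pinnings have positive $\mu$-mass. By the maximal inequality, $\phi$ exceeds $\rho^s$ with $Q_w$-probability at most $\rho$. Applying~\eqref{eq:change} at the first time with $\phi(w_k)>\rho^s$ and $L_k\le K^DL_a$ gives the bound $K^D\rho=\theta$.

\begin{lemma}\label{lem:boot}
Let $s$ be an integer, $|w|=a$ and $a\le b\le\min(n,a+D^s)$.
\begin{enumerate}
\item[$(G_s)$] If $s\ge0$ and $w$ is $2s$-clean, then $P_w[L_b>KL_a]\le2\theta$.
\item[$(V_s)$] If $s\ge1$, $w$ is $(2s-1)$-clean and $(a,k)$ is $b$-admissible, then $\Lambda(w,k)\le2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement $(G_0)$ holds because $L_{a+1}\le BL_a\le KL_a$.

\emph{$(G_{s-1})$ implies $(V_s)$.} Split $[a,b]$ into at most $D$ intervals of length at most $D^{s-1}$. If $L_b>K^DL_a$, there is a first interval across which $L$ grows by a factor larger than $K$. At its left endpoint $L\le K^DL_a$. By~\eqref{eq:dirty}, the probability that this happens with a left endpoint that is not $(2s-2)$-clean is at most $\theta$. By $(G_{s-1})$ and the Markov property, the probability that it happens with a $(2s-2)$-clean left endpoint is at most $2D\theta$. Lemma~\ref{lem:visible} with $M=K^D$, together with~\eqref{eq:params}, now gives
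\[
\Lambda(w,k)\le\gamma+(2D+1)\theta+\theta=2\gamma .
\]

\emph{$(V_s)$ implies $(G_s)$.} Cut $[a,b]$ into windows, and cut each window into \emph{epochs}. An epoch ends as soon as $L$ is at least twice its value at the start of the epoch, which we call a \emph{doubling}, or else when the window ends. Throughout an epoch, $L$ is at most $2B$ times its starting value.

Suppose that an epoch starts at a $(2s-1)$-clean pinning $w'$, in a window that ends at $k$. Let $E$ be the event that it ends in a doubling. By~\eqref{eq:change}, $P_{w'}(E)\ge2Q_{w'}(E)$. Therefore
\[
P_{w'}(E)\le2\big(P_{w'}(E)-Q_{w'}(E)\big)\le2\Lambda(w',k)\le4\gamma\le\tfrac12 .
\]

Let $\sigma$ be the first time at which some window has had $t$ doublings, with $\sigma=\infty$ if there is none. At most $tJ$ epochs are involved up to time $\min(\sigma,b)$, so $L\le KL_a$ up to and including that time. Thus $L_b>KL_a$ forces $\sigma\le b$, and then one of two things has happened. The path may have met a pinning that is not $(2s-1)$-clean by time $\sigma$, which has probability at most $\theta$ by~\eqref{eq:dirty}. Otherwise the first $t$ epochs of some window all started at $(2s-1)$-clean pinnings and all ended in doublings. This has probability at most $J2^{-t}\le\theta$.
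\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
All probabilities now refer to the $\nu$-path. By hypothesis and~\eqref{eq:params}, $\phi(w_0)\le\rho^{2J}$. Let $X_k$ be the martingale $L_k$ stopped as soon as $L_k\ge2$ or $\phi(w_k)>\rho^{2J-1}$. The second condition is ever met with probability at most $\rho\le\gamma$. If it is never met, then $X_n=L_n$ or $X_n\ge2$, and in both cases $(1-L_n)_+\le|X_n-1|$. Hence
\begin{equation}\label{eq:tv}
d(\mu,\nu)=\Exp(1-L_n)_+\le\Exp|X_n-1|+\gamma .
\end{equation}

Cut $[0,n]$ into windows, and let $u$ be a time in a window that ends at $k$. We claim that
\begin{equation}\label{eq:bmo}
\Exp\big[\,|X_k-X_u|\ \big|\ w_0,\dots,w_u\big]\le8\gamma .
\end{equation}
The left side vanishes if the martingale has already stopped or if $L_u=0$. Otherwise $w_u$ is $(2J-1)$-clean and $L_u<2$. By Jensen's inequality and $(V_J)$, the left side is then at most $\Exp[|L_k-L_u|\mid w_u]=2L_u\Lambda(w_u,k)\le8\gamma$. Summing~\eqref{eq:bmo} over the windows and using~\eqref{eq:tv} proves~(a).

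For (b), consider a pinning of positive $\mu$-mass that is not a witness. Each conditional marginal there is within $\gamma$ of a fair coin, so one step multiplies $L$ by a factor in $[1-2\gamma,1+2\gamma]$. It follows that every step of $X$ has size at most $4\gamma$.

Cut a window into \emph{stretches}. A stretch ends when $X$ has moved by at least $16\gamma$ from its value at the start of the stretch, or else when the window ends. By~\eqref{eq:bmo} and Doob's maximal inequality, each stretch ends for the first reason with conditional probability at most $1/2$. The number $N$ of stretches therefore satisfies $\Pr[N>j]\le2^{-j}$, so $\Exp N^2\le6$. Each stretch moves $X$ by at most $20\gamma$. Hence the increment of $X$ over a window has second moment at most $2400\gamma^2$. Increments over different windows are orthogonal, so $\Exp|X_n-1|\le49\gamma\sqrt J$. Now apply~\eqref{eq:tv}.
\end{proof}

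\section{Testing Uniformity}\label{sec:unif}

To \emph{estimate} a list of pinnings means the following. Query each $w$ in the list repeatedly, and let $\hat\mu_w$ be the empirical distribution of the free coordinates. Use as many samples as Fact~\ref{fact:vc} requires for $\Delta_r(\hat\mu_w,\tilde\mu_w)\le\eta$ to hold on the whole list with probability at least $0.9$. When this succeeds,
\begin{equation}\label{eq:est}
\Delta_r(\hat\mu_w,\mu|w)\le2\eta\quad\text{for every listed $w$ with }\mu(w)>0 .
\end{equation}

\begin{algorithm}[h]
\caption{Uniformity Tester over $\bool^n$}\label{alg:unif}
\begin{algorithmic}[1]
\STATE Set $J=\min\{\lfloor(\epsilon/(201\eta))^2\rfloor,\ \lceil\log n\rceil+1\}$ and $D=\lceil n^{1/(J-1)}\rceil$.
\STATE Set $\gamma=4\eta$ and $B=2$, and define $r$ by~\eqref{eq:r}.
\STATE Draw $\lceil3e^r\rceil$ independent $\U$-paths and estimate all their pinnings.
\STATE Output REJECT if $\Delta_r(\hat\mu_w,\U)>2\eta$ for one of these pinnings, and ACCEPT otherwise.
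\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unif}
Let $0<\epsilon<1$ and $\eta\le\epsilon/1200$. For every finite $\Sigma$ there is an $(\epsilon,\eta)$-tester for uniformity over $\Sigma^n$ with sample complexity
\[
\exp\Big(\Oh\big(n^{\Oh(\eta^2/\epsilon^2)}\log^5(n/\epsilon)\big)\Big).
\]
For $\Sigma=\bool$ it is enough that $\eta\le\epsilon/300$, and the tester is non-adaptive.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:unif} for the Hypercube}

An $\eta$-inexact oracle is also $\eta'$-inexact for every $\eta'\ge\eta$. We may therefore assume $\eta\ge\epsilon/(300n)$, which does not affect the claimed bound. The condition $\eta\le\epsilon/300$ gives $J\ge2$ and $\gamma\le1/8$.

\subsubsection{Sample Complexity of Algorithm~\ref{alg:unif}}

We have $D\le2n^{\Oh(\eta^2/\epsilon^2)}$ and $r=\Oh(D^2\log^4(n/\epsilon))$. There are $\Oh(ne^r)$ pinnings, and each is queried $\Oh((2n+1)^r/\eta^2)$ times. The total is $\exp(\Oh(r\log n))$.

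\subsubsection{Correctness of Algorithm~\ref{alg:unif}}

\textsc{Completeness.} If $\mu=\U$ and~\eqref{eq:est} holds, the algorithm accepts.

\medskip\noindent\textsc{Soundness.} Suppose that $d(\mu,\U)\ge\epsilon$. Since $50\gamma\sqrt J<\epsilon$, Theorem~\ref{thm:chain}(b) shows that each path contains a witness with probability greater than $e^{-r}$. With probability at least $1-e^{-3}-0.1>2/3$, some witness $w$ is listed and~\eqref{eq:est} holds. Then $\Delta_r(\hat\mu_w,\U)>4\eta-2\eta$, and the algorithm rejects.

\subsection{Uniformity over an Arbitrary Alphabet}

We reduce to the hypercube by comparing a sample with a uniform point, as in the pair-conditional testers of~\cite{CRS}. For $x,y\in\Sigma^n$ let $A=\prod_i\{x_i,y_i\}$. Let $\ell(A)=d(\mu|A,\U)$, with $\ell(A)=0$ if $\mu(A)=0$. Let $f=|\Sigma|^n\mu$, and let $f(A)$ be the average of $f$ over $A$. If $x$ and $y$ are independent and uniform, then given $A$ each of them is uniform on $A$. Therefore
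\[
\Exp_{x\sim\mu,\,y\sim\U}\,\ell(A)=\tfrac12\Exp_{x,y\sim\U}|f(x)-f(A)|\ge\tfrac14\Exp_{x,y\sim\U}|f(x)-f(y)|\ge\tfrac12d(\mu,\U).
\]
Suppose that $d(\mu,\U)\ge\epsilon$ and that $x$ is the oracle's answer to the query $\Sigma^n$. Then $\Exp\,\ell(A)\ge\epsilon/2-\eta\ge3\epsilon/8$, so $\ell(A)\ge\epsilon/4$ with probability at least $\epsilon/8$.

The set $A$ is a Boolean cube, which we pad to dimension $n$ with independent fair bits. If $\mu(A)>0$, the given oracle provides an $\eta$-inexact oracle for $\mu|A$. Draw $\Oh(1/\epsilon)$ such sets. On each of them run Algorithm~\ref{alg:unif} with distance $\epsilon/4$, taking the majority of $\Oh(\log(2/\epsilon))$ runs, and reject if any set is rejected. If $\mu=\U$, then $\mu|A$ is uniform for every $A$. This completes the proof of Theorem~\ref{thm:unif}.\qed

\section{Testing Independence of Marginals}\label{sec:prod}

We first fit a product distribution $\nu$ by the minimum distance method (see~\cite{DL}), and then compare $\mu$ with $\nu$ along random paths. One difficulty is that a product distribution may give some symbols probability zero. An inexact oracle does not tell us which ones, and it may answer arbitrarily when they are pinned. The tester therefore ignores a set of symbols of small total mass.

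\begin{algorithm}[h]
\caption{Product Tester over $\Sigma^n$}\label{alg:prod}
\begin{algorithmic}[1]
\STATE Set $J=\min\{\lfloor\epsilon/(300\eta)\rfloor,\ \lceil\log n\rceil+1\}$ and $D=\lceil n^{1/(J-1)}\rceil$.
\STATE Set $\gamma=28\eta$ and $B=n|\Sigma|/\eta$, and define $r$ by~\eqref{eq:r}.
\STATE\label{step:fit} Estimate the empty pinning, obtaining $\hat\mu$. Find a product distribution $\nu^0$ with $\Delta_1(\hat\mu,\nu^0)\le2\eta$. If there is none, output REJECT.
\STATE Let $\nu$ be the product distribution with marginals $(1-\eta/n)\nu^0_i+(\eta/n)\U$.
\STATE Draw $\lceil2e^r(n|\Sigma|+3)\rceil$ independent $\nu$-paths and estimate all their pinnings.
\STATE Mark every path that contains a pinning $w$ with $\Delta_r(\hat\mu_w,\nu|w)>7\eta$.
\STATE Output ACCEPT if some subcube $A$ with $\nu(A)\ge1-5\eta$ contains the final point of no marked path. Otherwise output REJECT.
\end{algorithmic}
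\end{algorithm}

\begin{theorem}\label{thm:prod}
Let $0<\epsilon<1$ and $\eta\le\epsilon/600$. There is an $(\epsilon,\eta)$-tester for being a product distribution over $\Sigma^n$ with sample complexity
\[
\exp\Big(\Oh\big(n^{\Oh(\eta/\epsilon)}\log^5(n|\Sigma|/\epsilon)\big)\Big).
\]
\end{theorem}

\begin{proof}
As before we may assume $\eta\ge\epsilon/(600n)$. We have $J\ge2$, $\gamma\le1/8$ and $D\le2n^{\Oh(\eta/\epsilon)}$. Algorithm~\ref{alg:prod} uses $\exp(\Oh(r\log(n|\Sigma|)))$ samples, where $r=\Oh(D^2\log^4(n|\Sigma|/\epsilon))$. Both estimation steps succeed with probability at least $0.8$, and we argue on this event. If the algorithm passes Step~\ref{step:fit}, then $d(\nu^0,\nu)\le\eta$ gives $\Delta_1(\mu,\nu)\le5\eta$.

\medskip\noindent\textsc{Completeness.} Let $\mu$ be a product distribution. Step~\ref{step:fit} is passed because $\mu$ is a candidate for $\nu^0$, and then $d(\mu,\nu)=\Delta_1(\mu,\nu)\le5\eta$. The support $A$ of $\mu$ is a subcube with $\nu(A)\ge1-5\eta$. Let $w$ lie on a path that ends in $A$. Then $\mu(w)>0$, and $\mu|w$ and $\nu|w$ are marginals of $\mu$ and $\nu$, so they are at distance at most $5\eta$. By~\eqref{eq:est} the path is not marked, and the algorithm accepts.

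\medskip\noindent\textsc{Soundness.} Let $\mu$ be $\epsilon$-far from every product distribution, and suppose that Step~\ref{step:fit} is passed. Fix a subcube $A$ with $\nu(A)\ge1-5\eta$. Subcubes are degree-$1$ threshold sets, so $\mu(A)\ge1-10\eta$. Put $\mu^A=\mu|A$ and $\nu^A=\nu|A$. The latter is a product distribution on $A$ with marginal probabilities at least $1/B$. Hence
\[
d(\mu^A,\nu^A)\ge\epsilon-10\eta>9\gamma J .
\]
By Theorem~\ref{thm:chain}(a), a $\nu^A$-path contains a witness for the pair $(\mu^A,\nu^A)$ with probability greater than $e^{-r}$.

Every such witness $w$ has $\mu(w)>0$ and $\Delta_r(\mu|w,\nu|w)>9\eta$. Suppose that the inequality failed. The free coordinates all take values allowed by $A$ with probability at least $1-5\eta$ under $\nu|w$, and so with probability at least $1-14\eta$ under $\mu|w$. This would give $\Delta_r(\mu^A|w,\nu^A|w)\le14\eta+9\eta+5\eta=\gamma$, a contradiction. By~\eqref{eq:est}, a path that contains $w$ is therefore marked.

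A $\nu$-path ends in $A$ and contains such a witness with probability at least $e^{-r}/2$. There are at most $2^{n|\Sigma|}$ subcubes. So, except with probability $e^{-3}$, the algorithm draws such a path for every eligible $A$. It rejects with probability at least $0.8-e^{-3}>2/3$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

In this section the domain is $\bool^n$ and $n$ is sufficiently large. We identify a vector with the set of its ones. The three lower bounds use the same lemma, in which $h_C$ describes the answer of the oracle to the subcube $C$.

\begin{lemma}\label{lem:fool}
Let $\nu$ be a distribution and $q\ge10$ an integer. Let $\mu$ be a random distribution with the same support as $\nu$. For each subcube $C$ with $\nu(C)>0$, let $h_C$ be a random function from the support of $\nu|C$ to $[0,q]$, defined on the same probability space as $\mu$. Put $Z_C=\Exp_{x\sim\nu|C}\,h_C(x)$. Assume the following.
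\begin{enumerate}
\item[(i)] Whenever $Z_C>0$, the distribution $h_C\cdot(\nu|C)/Z_C$ is within distance $\eta$ of $\mu|C$.
\item[(ii)] For all fixed $C_1,\dots,C_q$ and $x_i$ in the support of $\nu|C_i$, we have $\Exp\prod_ih_{C_i}(x_i)\ge0.9$.
\item[(iii)] For every fixed $C$, we have $\Pr[Z_C>1+1/(10q)]\le e^{-q^2}$.
\item[(iv)] $\Pr[d(\mu,\nu)\ge\epsilon]\ge0.9$.
\end{enumerate}
Then every $(\epsilon,\eta)$-tester for identity to $\nu$ makes more than $q$ queries.
\end{lemma}

\begin{proof}
In the first experiment the tester has the exact oracle for $\nu$. In the second we draw $\mu$ and the $h_C$. We answer $C$ from the distribution in~(i) if $Z_C>0$, and from $\mu|C$ if $Z_C=0$. This oracle is $\eta$-inexact for $\mu$. Subcubes of mass zero are answered uniformly in both experiments, so we may assume that the tester avoids them. We may also assume that it makes exactly $q$ queries.

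Fix the coins of the tester and a transcript $(C_i,x_i)_{i\le q}$ that is possible in the first experiment. Let $E$ be the event that $Z_{C_i}\le1+1/(10q)$ for all $i$. The probability of the transcript in the second experiment, divided by its probability in the first, is at least
\[
e^{-0.1}\,\Exp\Big[\one_E\prod_ih_{C_i}(x_i)\Big]\ge e^{-0.1}\big(0.9-q^{q+1}e^{-q^2}\big)\ge\tfrac34 .
\]
So a correct tester accepts in the second experiment with probability at least $\frac34\cdot\frac23=\frac12$. By~(iv) it accepts with probability at most $\frac13+0.1$, a contradiction.
\end{proof}

\begin{fact}\label{fact:coins}
Let $a>0$ and $a^2M\le1$. The variation distance between $M$ independent signs of mean $a$ and $M$ independent signs of mean $0$ is at least $a\sqrt M/5$.
\end{fact}

\begin{proof}
For uniform signs $z_i$, put $u=\prod_i(1+az_i)-1$ and $S=M^{-1/2}\sum_iz_i$. Then $\Exp[uS]=a\sqrt M$, $\|u\|_2^2\le2a^2M$ and $\Exp S^4\le3$. By H\"older's inequality, $(\Exp[uS])^2\le\|u\|_1\|u\|_2\|S\|_4^2$. Hence $\|u\|_1\ge a\sqrt{M/6}$, and the distance is $\|u\|_1/2$.
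\end{proof}

\subsection{Uniformity}

\begin{theorem}\label{thm:lb-unif}
Fix $0<\epsilon\le1/11$, and let $n$ be sufficiently large. Let $\eta\le\epsilon$, possibly depending on $n$, and suppose that $X=n^{\eta^2/(2500\epsilon^2)}$ is at least $\log n$. Then every $(\epsilon,\eta)$-tester for uniformity over $\bool^n$ makes at least $e^X$ queries.
\end{theorem}

\begin{proof}
Set
\[
J=\lceil(20\epsilon/\eta)^2\rceil,\qquad m=\lfloor n^{1/(2J)}/100\rfloor,\qquad a=\frac{\eta}{2\sqrt m},\qquad q=\lfloor2^{m/10}\rfloor .
\]
Since $J\le401\epsilon^2/\eta^2$, we have $m\ge X^3$ and $J\le\log n\le m^{1/3}$. In particular $q\ge e^X$.

\medskip\noindent\textsc{Construction.} Choose disjoint \emph{blocks} of coordinates uniformly at random. For each level $j\in[J]$ there are $m$ blocks of size $s_j=(100m)^j$. Their total size is at most $2m\sqrt n\le n$. For each block $T$ choose an independent uniformly random function $g_T:\bool^T\to\{\pm1\}$. Let
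\[
\mu(x)\propto\prod_T\big(1+ag_T(x_T)\big).
\]
Let $C$ be a subcube with set $F$ of free coordinates. Call a block \emph{exposed} if $1\le|T\cap F|<m$, and \emph{fresh} if $|T\cap F|\ge m$. Call $C$ \emph{exceptional} if more than $2m$ blocks are exposed. Put $h_C=0$ if $C$ is exceptional, and otherwise
\[
h_C(x)=\prod_{T\text{ fresh}}\big(1+ag_T(x_T)\big)\le e^{aJm}\le q .
\]

A fixed $C$ is exceptional with probability at most $(Jm+1)e^{-m}$. To see this, let $\lambda_j=s_j|F|/n$ be the expected size of $T\cap F$ at level $j$. We use Chernoff bounds, which are valid for sampling without replacement~\cite{Hoe}. The blocks at levels with $\lambda_j\le1/20$ together contain at most $m/10$ elements of $F$ in expectation. So at most $m$ of them meet $F$, except with probability $e^{-m}$. A block at a level with $\lambda_j\ge5m$ is fresh, except with probability $e^{-m}$. At most one level is of neither kind, and it has $m$ blocks.

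\medskip\noindent\textsc{Verification.} We check the conditions of Lemma~\ref{lem:fool} with $\nu=\U$.

(i) Both distributions are products over the blocks and the remaining coordinates, and they differ only on exposed blocks. On such a block the oracle is uniform, while $\mu|C$ has $\chi^2$-divergence at most $a^2/(1-a)^2\le4a^2$ from uniform. The total Kullback--Leibler divergence is thus at most $8ma^2=2\eta^2$ nats. Pinsker's inequality gives distance at most $\eta$.

(ii) Fix the blocks so that no $C_i$ is exceptional. The product $\prod_ih_{C_i}(x_i)$ expands as $1$ plus a nonnegative combination of monomials in independent uniform signs. Each monomial has expectation $0$ or $1$. The overall expectation is therefore at least $1-q(Jm+1)e^{-m}\ge0.9$.

(iii) We have $Z_C\le\prod_{T\text{ fresh}}(1+a\bar g_T)$, where $\bar g_T$ is the average of $g_T$ over $C$. This is an average of at least $2^m$ independent signs. By Hoeffding's inequality, all of these averages are at most $2^{-m/3}$ in absolute value, except with probability $2Jm\exp(-2^{m/3}/2)\le e^{-q^2}$. In that case $Z_C\le\exp(Jm2^{-m/3})\le1+1/(10q)$.

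(iv) For the whole cube all blocks are fresh, so with high probability all $|\bar g_T|\le2^{-m/3}$. The $Jm$ signs $g_T(x_T)$ are independent under both $\U$ and $\mu$, with respective means $\bar g_T$ and $(a+\bar g_T)/(1+a\bar g_T)$. Their joint laws are then within $o(1)$ of those in Fact~\ref{fact:coins}. Since $a^2Jm=\eta^2J/4\le1$, we get $d(\mu,\U)\ge\eta\sqrt J/10-o(1)\ge\epsilon$.
\end{proof}

\subsection{Independence of Marginals}

For uniformity the levels add in squares. With biased coordinates each level can be a rare event with a large effect, and then the levels add linearly.

We use two facts about independent Bernoulli variables $\xi_T$ with means $\pi_T$. By Harris's inequality~\cite{Harris}, the expectation of a product of nonnegative nonincreasing functions of $\xi$ is at least the product of their expectations. Next, suppose that changing $\xi_T$ alone changes $\Phi(\xi)$ by at most $b_T\le b$. Freedman's inequality~\cite{Freedman}, applied to the Doob martingale of $\Phi$, gives
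\begin{equation}\label{eq:freedman}
\Pr\big[|\Phi-\Exp\Phi|\ge\zeta\big]\le2\exp\Big(-\frac{\zeta^2}{2b\,(\sum_T\pi_Tb_T+\zeta)}\Big).
\end{equation}

\begin{theorem}\label{thm:lb-prod}
Fix $0<\eta\le\epsilon\le1/3000$. For sufficiently large $n$, every $(\epsilon,\eta)$-tester for being a product distribution over $\bool^n$ makes $\exp(n^{\Omega(\eta/\epsilon)})$ queries.
\end{theorem}

\begin{proof}
Set $\beta=\eta/1000$ and $J=\lceil136\epsilon/\beta\rceil$, so that $e^3\beta J\le1$. Set
\[
m=\lfloor n^{1/(8J)}/2\rfloor,\quad p=m^{-2},\quad k_j=(2m)^j,\quad W=pn,\quad R=W/k_J,\quad q=\lfloor2^{m/10}\rfloor .
\]
Then $k_J\le n^{1/8}$, $m^2\le n^{1/8}$ and $R\ge n^{3/4}$. Let $\nu$ have independent coordinates of mean $p$.

It is enough to show that an $(8\epsilon,\eta)$-tester for identity to $\nu$ needs more than $q$ queries. Indeed, an $(\epsilon,\eta)$ product tester yields such a tester as follows. Reduce its failure probability by repetition, and also check that $\Delta_1(\hat\mu,\nu)\le2\eta$ for an empirical distribution $\hat\mu$ of $\Oh(n/\eta^2)$ unconditioned answers. If $d(\mu,\nu)\ge8\epsilon$ and $\mu$ is within $\epsilon$ of a product $\nu'$, then $\Delta_1(\mu,\nu)\ge d(\nu',\nu)-\epsilon\ge6\epsilon>4\eta$, so this check fails with high probability.

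\medskip\noindent\textsc{Construction.} An \emph{edge} of level $j\in[J]$ is any set $T\subseteq[n]$ of size $k_j$. Give it an independent Bernoulli variable $\xi_T$ with mean $\pi_T=\beta\,k_j!/W^{k_j}$. Let $\chi(y)$ equal $1/2$ for $y\le W+R$, equal $0$ for $y\ge W+2R$, and be linear in between. For a family $\mathcal E$ of edges define
\[
f_{\mathcal E}(x)=\prod_{T\in\mathcal E,\ T\subseteq x}\frac{1-\chi(|x|)\,\xi_T}{1-\chi(|x|)\,\pi_T}.
\]
Let $f$ be this function for the family of all edges, and let $\mu\propto f\nu$. For fixed $x$, the value $f_{\mathcal E}(x)$ is positive, has mean $1$, and is nonincreasing in $\xi$. If $\chi(|x|)>0$, then
\[
\sum_{T\subseteq x}\pi_T\le\beta\sum_j(|x|/W)^{k_j}\le e^2\beta J\le1/e .
\]
So the denominators contribute a factor of at most $e^{1/e}\le3/2$. In particular $f_{\mathcal E}\le3/2$.

Let the subcube $C$ have $n_1$ coordinates pinned to $1$ and set $F$ of free coordinates. Let $y=n_1+p|F|$ be the mean of $|x|$ under $\nu|C$. If $y>W+3R$ or $F=\emptyset$, put $h_C=1$. In the first case $f=1$ with $(\nu|C)$-probability $1-o(1)$ by Chebyshev's inequality. So conditions (i) and (iii) of Lemma~\ref{lem:fool} hold for these subcubes.

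For every other $C$, let $c_T=\Pr_{x\sim\nu|C}[T\subseteq x]$. Edges with $c_T=0$ play no role, and the others have $c_T=p^{|T\cap F|}$. Call such an edge \emph{fixed} if $T\cap F=\emptyset$, \emph{exposed} if $1\le|T\cap F|<m$, and \emph{fresh} otherwise. On $C$ we have the corresponding factorization $f=f_{\rm fix}f_{\rm ex}f_{\rm fr}$.

\begin{claim}\label{cl:edges}
$\sum_T\pi_Tc_T\le1$, and $\sum_{T\text{ exposed}}\pi_Tc_T\le81\beta$.
\end{claim}

\begin{proof}
Let $Y_j$ be binomial with $k_j$ trials and success probability $p|F|/y$. The edges of level $j$ with $|T\cap F|=i$ contribute
\[
\frac{\beta\,k_j!}{W^{k_j}}\binom{n_1}{k_j-i}\binom{|F|}{i}p^i\le\beta\,(y/W)^{k_j}\Pr[Y_j=i]\le e^3\beta\Pr[Y_j=i].
\]
This proves the first bound. For the second it suffices to show that $\sum_j\Pr[1\le Y_j<m]\le4$. The means $\Exp Y_j$ form a geometric sequence with ratio $2m$. Levels with mean at most $1$ contribute at most $2$ by Markov's inequality. At most one level has mean in $(1,2m)$. A level with mean $\lambda\ge2m$ contributes at most $4/\lambda$ by Chebyshev's inequality, and these terms sum to at most $1$.
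\end{proof}

Let $Z=\Exp_{\nu|C}f_{\rm fr}$, which has mean $1$. Changing $\xi_T$ for one fresh edge changes $Z$ by at most $c_T\le p^m$. By~\eqref{eq:freedman},
\begin{equation}\label{eq:Z}
\Pr[|Z-1|\ge\zeta]\le2\exp(-\zeta^2m^{2m}/4)\qquad(0<\zeta\le1).
\end{equation}
Call $C$ \emph{exceptional} if
\[
\sum_{T\text{ fixed}}\xi_T>m,\qquad\text{or}\qquad\sum_{T\text{ exposed}}c_T\xi_T>82\beta,\qquad\text{or}\qquad Z<1/2 .
\]
Each of these events is increasing in $\xi$ and has probability at most $e^{-m}$. For the first, the sum has mean at most $1$, so the probability is at most $1/m!$. For the second, apply~\eqref{eq:freedman} with $b=p=m^{-2}$ and $\zeta=\beta$. For the third, apply~\eqref{eq:Z}. Put $h_C=0$ if $C$ is exceptional, and $h_C=f_{\rm fr}$ otherwise.

\medskip\noindent\textsc{Verification.} Condition (iii) follows from~\eqref{eq:Z}. Harris's inequality bounds the expectation in (ii) below by the probability that no $C_i$ is exceptional, which is at least $1-3qe^{-m}\ge0.9$.

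For (i), let $C$ be non-exceptional and take norms under $\nu|C$. We have $f_{\rm fix}(x)=\psi(\chi(|x|))$, where $\psi(z)=\prod_{T\text{ fixed}}(1-z\xi_T)/(1-z\pi_T)$. On $[0,1/2]$ we have $|(\ln\psi)'|\le2m+2$. With $\psi_0=\psi(\chi(y))$, it follows that
\[
\big|\ln(f_{\rm fix}(x)/\psi_0)\big|\le(m+1)\,\big||x|-y\big|/R .
\]
By Hoeffding's inequality $(|x|-y)/\sqrt n$ has sub-Gaussian tails, and $(m+1)\sqrt n/R\to0$. Hence $\|f_{\rm fix}/\psi_0-1\|_1=o(1)$, uniformly in $C$ and $\xi$. Telescoping the product $f_{\rm ex}$ gives
\[
\|f_{\rm ex}-1\|_1\le\tfrac32\sum_{T\text{ exposed}}c_T(\xi_T+\pi_T)\le245\beta .
\]
Therefore $\|f/\psi_0-f_{\rm fr}\|_1\le\frac32(245\beta+o(1))\le370\beta$. By~\eqref{eq:norm} and $Z\ge1/2$, the distance in (i) is at most $740\beta\le\eta$.

For (iv), take $C$ to be the whole cube. All edges are fresh, so $\Exp_\nu f=1+o(1)$ with high probability. Let $G$ be the set of $x$ with $||x|-W|\le R$ that contain an edge with $\xi_T=1$. If $||x|-W|\le R$, then
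\[
\sum_{T\subseteq x}\pi_T\ge\beta J\,(1-1/k_J-k_J/W)^{k_J}\ge\beta J/3 .
\]
So $\Exp\,\nu(G)\ge(1-o(1))(1-e^{-\beta J/3})\ge\beta J/4$. Changing $\xi_T$ changes $\nu(G)$ by at most $c_T$, so~\eqref{eq:freedman} gives $\nu(G)\ge\beta J/4-o(1)$ with high probability. On $G$ we have $f\le\frac12\cdot\frac32$. Thus, with high probability,
\[
d(\mu,\nu)\ge\nu(G)-\mu(G)\ge\beta J/17\ge8\epsilon .
\]
Lemma~\ref{lem:fool} now applies with distance $8\epsilon$, and $q=\exp(n^{\Omega(\eta/\epsilon)})$.
\end{proof}

\subsection{Identity to a Known Distribution, and Equivalence}

\begin{theorem}\label{thm:lb-id}
Fix $0<\eta\le\epsilon\le1/11$. There is a constant $c=c(\epsilon,\eta)>0$ such that, for sufficiently large $n$, some distribution $\nu$ over $\bool^n$ has the following property: every $(\epsilon,\eta)$-tester for identity to $\nu$ makes at least $2^{cn}$ queries. The same lower bound holds for equivalence testing.
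\end{theorem}

For $\eta\le\epsilon/10$, both problems can be solved by learning the unconditioned answer distributions from $\Oh(2^n/\epsilon^2)$ samples. So this theorem implies Theorem~\ref{thm:i3}.

\begin{proof}
An identity tester can simulate an oracle for $\nu$, so the statement about equivalence follows from the one about identity.

We use one fact about linear codes. If $V\subseteq\mathbb F_2^n$ has codimension at most $s$, $G\subseteq[n]$ and $0\le z\le1$, then
\begin{equation}\label{eq:mac}
\sum_{v\in V,\ v\subseteq G}z^{|v|}=\frac1{|V^\perp|}\sum_{y\in V^\perp}\prod_{i\in G}\big(1+(-1)^{y_i}z\big)\ge2^{-s}(1+z)^{|G|}.
\end{equation}
The equality is the MacWilliams identity~\cite{MS}. The inequality keeps only the term $y=0$.

\medskip\noindent\textsc{Construction of $\nu$.} Let $J=\lceil(10\epsilon/\eta)^2\rceil$ and $\alpha_1=1/4$. For $j\in[J]$ choose a constant $0<\alpha_{j+1}\le\alpha_j/10$ such that the binary entropy of $10\alpha_{j+1}$ is less than $\alpha_j^2/8$. By the Gilbert--Varshamov bound~\cite{MS}, there is a linear code $V_j\subseteq\mathbb F_2^n$ of codimension at most $\alpha_j^2n/8$ and minimum distance at least $10\alpha_{j+1}n$.

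Put $z_j=\alpha_j/4$. Independently for each $j\in[J]$, draw $u_j$ from $\{u\in V_j:|u|\le2\alpha_jn\}$ with probability proportional to $z_j^{|u|}$. Let $\nu$ be the law of $u_1+\dots+u_J$ in $\mathbb F_2^n$. If two tuples first differ at level $j$, the Hamming distance between their sums is at least
\begin{equation}\label{eq:sep}
10\alpha_{j+1}n-\sum_{l>j}4\alpha_ln\ge2\alpha_{j+1}n .
\end{equation}
In particular, each $x$ in the support of $\nu$ determines its tuple $(u_1,\dots,u_J)$.

Call $u_j$ \emph{light} if $|u_j|\le\alpha_jn$. Dropping the index $j$, the vectors with more than $\alpha n$ ones have total weight
\[
\sum_{|u|>\alpha n}z^{|u|}\le2^{-\alpha n}(1+2z)^n\le2^{-\alpha n}e^{\alpha n/4}(1+z)^n .
\]
By~\eqref{eq:mac} the whole code has weight at least $2^{-\alpha^2n/8}(1+z)^n$, which is exponentially larger. So all $u_j$ are light with probability $1-o(1)$.

\medskip\noindent\textsc{Construction of $\mu$.} Give each prefix $(u_1,\dots,u_l)$, $l\in[J]$, an independent uniform sign $g(u_1,\dots,u_l)$. For $x$ in the support of $\nu$ put
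\[
f_l(x)=\begin{cases}1+\eta\,g(u_1,\dots,u_l)&\text{if $u_1,\dots,u_l$ are all light,}\\1&\text{otherwise.}\end{cases}
\]
Let $f=\prod_lf_l$ and $\mu\propto f\nu$. For a subcube $C$ with $\nu(C)>0$, let $j(C)$ be the first level $j$ at which $u_j$ is not constant on the support of $\nu|C$. If there is none, let $j(C)=J$. Put
\[
h_C=\prod_{l>j(C)}f_l,\qquad\tau=2^{1-\alpha_J^2n/8},\qquad q=\lfloor\tau^{-1/5}\rfloor .
\]
Note that $h_C\le2^J\le q$.

\begin{claim}\label{cl:spread}
Let $0\le j<J$, and let $C$ have positive $\nu$-mass and at least $2\alpha_{j+1}n$ free coordinates. Under $\nu|C$, every prefix $(u_1,\dots,u_{j+1})$ with $u_{j+1}$ light has probability at most $\tau$.
\end{claim}

\begin{proof}
Write $\alpha=\alpha_{j+1}$ and $z=z_{j+1}$. Choose a set $G$ of $\lfloor\alpha n\rfloor$ free coordinates on which $u_{j+1}$ vanishes, and let $v\in V_{j+1}$ with $v\subseteq G$. Then $|u_{j+1}+v|=|u_{j+1}|+|v|\le2\alpha n$, and translation by $v$ preserves $C$. So replacing $u_{j+1}$ by $u_{j+1}+v$ multiplies the conditional probability of the prefix by exactly $z^{|v|}$. These probabilities sum to at most $1$ over all $v$. By~\eqref{eq:mac} and $1+z\ge2^z$, the original probability is at most $2^{\alpha^2n/8}(1+z)^{-\lfloor\alpha n\rfloor}\le2^{1-\alpha^2n/8}\le\tau$.
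\end{proof}

\noindent\textsc{Verification.} We check the conditions of Lemma~\ref{lem:fool}. Write $j=j(C)$.

(i) The factors $f_1,\dots,f_{j-1}$ are constant on the support of $\nu|C$, and $|f_j-1|\le\eta$. Apply~\eqref{eq:norm} to $f_jh_C$ and $h_C$.

(ii) As in Theorem~\ref{thm:lb-unif}, the product is $1$ plus a nonnegative combination of monomials in independent uniform signs. Its expectation is at least $1$.

(iii) If $j=J$, then $Z_C=1$. Otherwise~\eqref{eq:sep} shows that $C$ has at least $2\alpha_{j+1}n$ free coordinates. Partition the support of $\nu|C$ into cells according to the prefix $(u_1,\dots,u_{j+1})$. On cells where $u_{j+1}$ is not light, $h_C=1$. Every other cell has mass at most $\tau$ by Claim~\ref{cl:spread}. The averages of $h_C$ over different cells depend on disjoint sets of signs, have mean $1$, and lie in $[0,2^J]$. Hoeffding's inequality gives
\[
\Pr\Big[Z_C>1+\frac1{10q}\Big]\le\exp\Big(-\frac{2}{100\,q^2\,4^J\tau}\Big)\le e^{-q^2}.
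\]

(iv) Apply the same argument to the whole cube, with cells given by $u_1$ and with Claim~\ref{cl:spread} for $j=0$. It shows that $\Exp_\nu f$ and $\Exp_\nu|f-1|$ are within $o(1)$ of their means with high probability. The first mean is $1$. Since $\eta^2J\le1$ and all $u_j$ are light with probability $1-o(1)$, Fact~\ref{fact:coins} shows that the second mean is at least $2\eta\sqrt J/5-o(1)\ge4\epsilon-o(1)$. Hence $d(\mu,\nu)\ge2\epsilon-o(1)$ with high probability.

Lemma~\ref{lem:fool} gives the theorem, because $q=2^{\Omega_{\epsilon,\eta}(n)}$.
\end{proof}

\section{Conclusion}

Four problems that are all polynomial under exact subcube conditioning separate into three classes once the oracle has a small constant error. Several questions remain. We have determined the exponents for uniformity and independence only up to constant factors. We have not bounded the running time of our testers, which optimize over threshold sets. Finally, we do not know the largest error, as a function of $n$, under which identity to an arbitrary known distribution can be tested with polynomially many samples.

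\begin{thebibliography}{99}\small

\bibitem{AFL} T.~Adar, E.~Fischer and A.~Levi. Improved bounds for high-dimensional equivalence and product testing using subcube queries. \emph{RANDOM}, 2024. arXiv:2408.02347.

\bibitem{BFRSW} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D.~Smith and P.~White. Testing that distributions are close. \emph{FOCS}, 2000.

\bibitem{BC} R.~Bhattacharyya and S.~Chakraborty. Property testing of joint distributions using conditional samples. \emph{ACM Trans. Comput. Theory}, 10(4), 2018. arXiv:1702.01454.

\bibitem{BCSV} A.~Blanca, Z.~Chen, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. \emph{COLT}, 2023. arXiv:2207.09102.

\bibitem{CCKLW} C.~L.~Canonne, X.~Chen, G.~Kamath, A.~Levi and E.~Waingarten. Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. \emph{SODA}, 2021. arXiv:1911.07357.

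\bibitem{CRS} C.~L.~Canonne, D.~Ron and R.~A.~Servedio. Testing probability distributions using conditional samples. \emph{SIAM J. Comput.}, 44(3), 2015.

\bibitem{CFGM} S.~Chakraborty, E.~Fischer, Y.~Goldhirsh and A.~Matsliah. On the power of conditional samples in distribution testing. \emph{SIAM J. Comput.}, 45(4), 2016.

\bibitem{CM19} S.~Chakraborty and K.~S.~Meel. On testing of uniform samplers. \emph{AAAI}, 2019.

\bibitem{CM24} X.~Chen and C.~Marcussen. Uniformity testing over hypergrids with subcube conditioning. \emph{SODA}, 2024. arXiv:2302.09013.

\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{Freedman} D.~A.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3(1), 1975.

\bibitem{Garsia} A.~M.~Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.

\bibitem{GMR} N.~Golowich, A.~Moitra and D.~Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.

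\bibitem{Harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{HJ} J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52, 1974.

\bibitem{KMP} G.~Kumar, K.~S.~Meel and Y.~Pote. Distance estimation for high-dimensional discrete distributions. arXiv:2308.04264.

\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Pan08} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory}, 54(10), 2008.

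\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}, 82(1), 1989.

\end{thebibliography}

\appendix

\section{A Polynomial Tester for Slowly Vanishing Error}\label{app}

\begin{theorem}\label{thm:poly}
There is an absolute constant $c>0$ for which the following holds. Let $0<\epsilon\le1/2$ and
\[
\eta\le\frac{c\,\epsilon^2}{\sqrt{\log n}\,\log\big(2(\log n)/\epsilon\big)} .
\]
Then there is an $(\epsilon,\eta)$-tester for uniformity over $\bool^n$ with sample complexity $\OhT(n^{5/2}/\epsilon^8)$, where $\OhT$ hides a polynomial in $\log(n/\epsilon)$.
\end{theorem}

\begin{proof}
We may assume that $\eta$ equals the stated bound, and we write the cube as $\{\pm1\}^n$. In this proof a \emph{witness} is a pinning $w$ with $\mu(w)>0$ and $\Delta_1(\mu|w,\U)>4\eta$. Put $\tau=\eta/\sqrt n$. Call a point $x$ \emph{bad} if its path contains a witness with probability greater than $\tau$ over the random ordering.

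The tester queries the whole cube $\lceil3/\eta\rceil$ times. For each point received, it draws $\lceil3/\tau\rceil$ random orderings. It estimates all pinnings on the resulting paths with $r=1$, and rejects if $\Delta_1(\hat\mu_w,\U)>2\eta$ for one of them. This takes $\OhT(n^{5/2}/\eta^4)$ samples.

Completeness follows from~\eqref{eq:est}. If $\mu(\mathrm{bad})\ge2\eta$, then each point received is bad with probability at least $\eta$, and the tester rejects with probability at least $1-2e^{-3}-0.1>2/3$. It remains to show that $\mu(\mathrm{bad})<2\eta$ implies $d(\mu,\U)<\epsilon$.

Let $\mu'$ be $\mu$ conditioned on not being bad. Let $P$, $P'$ and $Q$ be the laws of the $\mu$-path, the $\mu'$-path and the $\U$-path. Witnesses always refer to $\mu$. Put $b=20\eta/\epsilon$, which is at most $1/4$ for small $c$. Call a pinning $w$ with $\mu'(w)>0$ \emph{tame} if
\[
\mu(\mathrm{bad}\mid w)\le b\qquad\text{and}\qquad P'_w[\text{the path meets a witness}]\le b/\sqrt n .
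\]
A tame pinning is not a witness. Along the path, the first quantity is a $P$-martingale that starts below $2\eta$. The second is a $P'$-supermartingale that starts at a value of at most $\tau$. Since $P'\le2P$, the maximal inequality gives
\begin{equation}\label{eq:tame}
P'[\text{some }w_k\text{ is not tame}]\le4\eta/b+\eta/b=\epsilon/4 .
\end{equation}

\begin{claim}\label{cl:mean}
If $w$ is tame, the mean vector of $\mu'|w$ has Euclidean norm at most $\lambda=\Oh(b\log(1/b))$.
\end{claim}

\begin{proof}
Fix a unit vector $v$ on the free coordinates, and let $Y=\langle v,x\rangle$. Along a path started from $w$, let $Y_k$ be the part of this sum that has been pinned by time $k$. Consider a pinning $w_k$ of positive mass that is not a witness. By Chebyshev's inequality under $\U$,
\[
P_{w_k}\big[|Y-Y_k|>4\big]\le1/16+8\eta\le1/4 .
\]

We now use the stopping argument of Hoffmann-J{\o}rgensen~\cite{HJ}. Start from a non-witness $w_u$. Let $E$ be the event that $|Y_k-Y_u|$ exceeds $8$ at some time, and that the pinning at the first such time is not a witness. Given $E$, we have $|Y-Y_u|>4$ with probability at least $3/4$. Hence $P_{w_u}(E)\le1/3$. Steps of $Y_k$ have size at most $1$, so each such excursion moves $Y_k$ by at most $9$. Iterating gives
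\[
P_w\big[|Y|>9j\text{ and no witness is met}\big]\le3^{-j}\qquad(j=1,2,\dots).
\]
As $w$ is tame, $P'_w\le2P_w$, and so $(\mu'|w)(|Y|>9j)\le2\cdot3^{-j}+b/\sqrt n$. Finally,
\[
\Exp_{\mu'|w}Y=\int_{-\sqrt n}^{\sqrt n}\Big((\mu'|w)(Y>y)-\U(Y>y)\Big)\,dy .
\]
The integrand is at most $4\eta+b\le2b$ in absolute value, so the range $|y|\le9\lceil\log(1/b)\rceil$ contributes $\Oh(b\log(1/b))$. The rest contributes $\Oh(b)$, by the tail bound just proved and by Hoeffding's inequality under $\U$.
\end{proof}

Let $P''$ be the law of the path that follows $P'$ until it first reaches a pinning that is not tame, and follows $Q$ from then on. By~\eqref{eq:tame}, $d(P',P'')\le\epsilon/4$. A sign with mean $z$ has Kullback--Leibler divergence at most $z^2$ nats from a uniform sign. The next coordinate of a path is a uniformly random free coordinate, so by Claim~\ref{cl:mean} a step from a tame $w_k$ contributes at most $\lambda^2/(n-k)$ to the divergence of $P''$ from $Q$. The total divergence is at most $\lambda^2(1+\ln n)$. Pinsker's inequality now gives
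\[
d(\mu,\U)\le2\eta+\epsilon/4+\lambda\sqrt{1+\ln n}.
\]
By the choice of $\eta$, the last term is $\Oh(c\log(1/c))\cdot\epsilon$. The sum is therefore less than $\epsilon$ when $c$ is small enough.
\end{proof}

\end{document}
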